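\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}

\title[Finite-time condensation in deterministic mean field games]{Finite-time condensation in deterministic mean field games with superquadratic control costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
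We study deterministic mean field games with a long horizon $T$ in which the agents control the velocity, the acceleration, or a higher derivative of their position, at a cost of order $|a|^p$ with $p>2$. They move in a confining potential and interact through a smooth, strongly monotone coupling. We assume that the static equilibrium consists of finitely many nondegenerate atoms; for the Gaussian coupling, this holds for an open and dense set of potentials. If the terminal cost is close to zero, or to a monotone cost compatible with the static equilibrium, we prove that every equilibrium with compactly supported initial distribution condenses: throughout $[C\log T,T-C]$, almost all agents are exactly at rest at finitely many points. In general, neither the condition $p>2$ nor the order $\log T$ can be improved. For general terminal costs condensation may fail, but an exponential turnpike estimate holds around a state at distance $O(1/T)$ from the static equilibrium. We deduce that a smooth, strictly monotone game with an absolutely continuous initial distribution can have uncountably many Lagrangian equilibria.
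\end{abstract}

\maketitle

{\small\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 35Q89, 35B40.}

\section{Introduction}

Mean Field Games (MFGs) were proposed by Lasry and Lions~\cite{LL} and by Huang, Malham\'e, and Caines~\cite{HMC} as models of differential games with a continuum of identical players. When the dynamics is deterministic, an equilibrium can be described in {\it Lagrangian} form, as a probability measure on paths which charges only best responses to its own time marginals (see~\cite{BCS,CC}). Gianatti, Silva, and Zorkot~\cite{GSZ}, building on~\cite{GS}, obtain such equilibria as limits of finite games, for control-affine dynamics and costs of polynomial growth. In their numerical tests a player controls its velocity and pays
\begin{equation}\label{eq:model}
\tfrac14|\dot y(t)|^4+V(y(t))+\theta\,(\rho_\sigma\star m(t))(y(t))
\end{equation}
per unit time, where $V$ is a quartic double well, $\rho_\sigma$ is a Gaussian, and $m(t)$ is the distribution of the players. The last term models aversion to crowds. Their results on uniqueness, and on the convergence of the whole approximating sequence, require besides monotonicity that the optimal trajectory be unique for almost every initial state.

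The present article describes the equilibria of games such as~\eqref{eq:model} when the horizon $T$ is large. For uniformly convex Hamiltonians of class $C^2$ and smoothing couplings, a bounded initial density remains bounded on $[0,T]$ (see~\cite{LL} and~\cite[Section~4]{C13}). In that setting, Cardaliaguet~\cite{C13} proves under a strong monotonicity condition that the coupling term approaches its ergodic value in time average, at the rate $T^{-1/2}$. Related results hold on the whole space~\cite{CCMW} and for the control of the acceleration~\cite{CM}. Bardi and Kouhkouh~\cite{BK} link the ergodic game to a static one, and prove that the population concentrates as $T\to\infty$ when the minimizers of the cost do not depend on the distribution. Exponential turnpike estimates are available in the presence of noise~\cite{CLLP,CP}, under displacement monotonicity~\cite{CiMe}, and for classes of deterministic mean field control problems~\cite{BCST}.

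These works describe an asymptotic approach to a steady state. We show that, with a control cost of order $|a|^p$, $p>2$, a purely atomic steady state is reached {\it exactly}, although the players dislike crowds. Our setting allows any dimension, the control of any derivative of the position, and smooth strongly monotone couplings which need not derive from a potential. We assume that the static equilibrium has $N$ nondegenerate atoms, called {\it wells}. For the Gaussian coupling this is true for an open and dense set of confining potentials (Proposition~\ref{prop:generic}). For large $T$ and compactly supported initial distributions, we prove the following.
\begin{enumerate}[label={\rm(\alph*)}]
\item For every terminal cost which is bounded below and has growth of order at most $p$, every equilibrium stays within $C(e^{-\omega t}+e^{-\omega(T-t)})$ of a measure with $N$ atoms. This measure lies at distance $O(1/T)$ from the static equilibrium (Theorem~\ref{th:turnpike}).
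\item If the terminal cost is close to zero, or to a monotone cost compatible with the static equilibrium, almost every player is at rest at one of these atoms throughout $[C\log T,T-C]$. If $N=1$, this holds on $[C,T-C]$ without the extra condition on the terminal cost (Theorem~\ref{th:main}).
\item For some small Gaussian terminal costs, the atoms split before time $T$. If the initial distribution has no atoms, there are then uncountably many Lagrangian equilibria, and the additional hypothesis of~\cite{GSZ} fails at almost every initial state (Theorem~\ref{th:nonunique}).
\end{enumerate}
Assertion (b) is our main result. We know of no earlier theorem on the formation of atoms in finite time in monotone MFGs with smooth costs and no state constraints. It is false for $p\le2$ (Remark~\ref{rem:p2}). An example shows that the orders $1/T$ and $\log T$ are attained, and that some condition on the terminal cost is needed (Proposition~\ref{prop:sharp}). The results cover~\eqref{eq:model} for small $\theta>0$ and large $T$; we make no claim about the parameter values simulated in~\cite{GSZ}.

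For a single player in a fixed well, arrival in finite time is an instance of the dead core phenomenon. We treat it by a local energy method (see~\cite{ADS}) and Widman's hole-filling argument~\cite{W}. Finite-time turnpikes caused by nonsmooth tracking terms are studied in~\cite{GScZ}. The difficulty specific to games is that a player who travels between two wells moves all the wells, and so keeps the others from stopping. Such journeys can occur at arbitrarily late times. We bound the mass of the travellers by the oscillation of the distribution, and then bound this oscillation by shifting each trajectory in time between two of its own pauses. The use of time translations is inspired by the regularity theory of variational MFGs~\cite{GM}. It follows that a journey at a time $t\le T/2$ can only join wells whose depths differ by $O(e^{-\omega t})$, while in case (b) it is worth its cost only if they differ by at least $c/T$. This is the origin of the time $\log T$.

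The plan is the following. Section~\ref{sec:prelim} states the assumptions and proves the genericity result. Section~\ref{sec:player} contains the estimates on a single trajectory. In Section~\ref{sec:population} we combine them with monotonicity to prove (a) and (b). Section~\ref{sec:examples} is devoted to two examples, which give (c) and the optimality statements.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\overline B(z,R)$ for closed balls. The set $\PP_1(\RR^k)$ of probability measures with a finite first moment carries the Wasserstein distance $d_1$, and $\sharp$ denotes the push-forward. The space $C_b^2$ consists of the $C^2$ functions which are bounded together with their derivatives up to order two.

Fix integers $r,n\ge1$ and set $d=nr$. A state is a vector $x=(x_0,\dots,x_{n-1})\in(\RR^r)^n=\RR^d$, and its {\it position} is $\pr(x)=x_0$. The state at rest at $z\in\RR^r$ is $\hat z=(z,0,\dots,0)$. Given $p>2$ and $b\colon\RR^d\to\RR^r$, a {\it trajectory} is an $\RR^r$-valued function $y$ of class $W^{n,p}$. Its state $\gamma$ and its control $\alpha$ are defined by
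\begin{equation}\label{eq:dyn}
\gamma=(y,\dot y,\dots,y^{(n-1)}),\qquad y^{(n)}=b(\gamma)+\alpha .
\end{equation}
The costs are given by $\ell_0,V\colon\RR^r\to\RR$, $f\colon\RR^r\times\PP_1(\RR^r)\to\RR$, and $g\colon\RR^d\times\PP_1(\RR^d)\to\RR$, and the initial distribution is $m_0\in\PP_1(\RR^d)$. We set $F(z,\mu)=V(z)+f(z,\mu)$, and we let $\mathcal M$ be the linear span of the differences of elements of $\PP_1(\RR^r)$. Our assumptions involve a constant $K\ge1$.

\begin{enumerate}[label={\bf(H\arabic*)}]
\item\label{h1} We have $p>2$, and:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\ell_0$ is convex and $K^{-1}|a|^p\le\ell_0(a)\le K|a|^p$.
\item $b$ is $K$-Lipschitz and $b(\hat z)=0$ for all $z\in\RR^r$.
\item $V$ is of class $C^2$, $V(z)\ge K^{-1}|z|^2-K$, and $|\nabla V(z)|\le K(1+|z|^{p-1})$.
\item $g$ is continuous, $-K\le g(x,m)\le K(1+|x|^p)$, and, for some $L_g>0$,
$$|g(x,m)-g(x',m)|\le L_g(1+|x|+|x'|)^{p-1}|x-x'|.$$
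\item $m_0$ is supported in $\overline B(0,K)$.
\end{enumerate}
\item\label{h2} There is a seminorm $\|\cdot\|$ on $\mathcal M$ such that, for all $\mu,\nu\in\PP_1(\RR^r)$,
\begin{gather}
\|f(\cdot,\mu)\|_{C_b^2}\le K,\qquad \|f(\cdot,\mu)-f(\cdot,\nu)\|_{C_b^2}\le K\|\mu-\nu\|,\label{eq:flip}\\
\int\big(f(\cdot,\mu)-f(\cdot,\nu)\big)\dd(\mu-\nu)\ge\|\mu-\nu\|^2.\label{eq:mono}
\end{gather}
\item\label{h3} There is a probability measure $\bar\mu=\sum_{i=1}^N\bar w_i\delta_{z_i}$, with distinct $z_i$ and $\bar w_i>0$, such that the set of global minimizers of $F(\cdot,\bar\mu)$ is $Z=\{z_1,\dots,z_N\}$ and each matrix $\nabla^2F(z_i,\bar\mu)$ is positive definite. Moreover, $\|\cdot\|$ is a norm on the elements of $\mathcal M$ supported in $Z$.
\end{enumerate}

Conditions~\eqref{eq:flip} and~\eqref{eq:mono} give $\|\mu-\nu\|\le Kd_1(\mu,\nu)$. The Gaussian coupling $f(\cdot,\mu)=\theta\rho_\sigma\star\mu$, where $\theta>0$ and $\rho_\sigma$ is the centered Gaussian density with covariance $\sigma^2I$, satisfies~\ref{h2} with the norm $\|\nu\|=\sqrt\theta\,\|\rho_{\sigma/\sqrt2}\star\nu\|_{L^2}$. An example which need not be potential is $f(z,\mu)=\Phi(z)\cdot\Pi(\int\Phi\dd\mu)$, with $\Phi$ vector-valued of class $C_b^2$ and $\Pi$ Lipschitz and strongly monotone.

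Given $T\ge1$ and $m\in C([0,T];\PP_1(\RR^d))$, put $\mu(t)=\pr\sharp m(t)$. The value function of a typical player is
\begin{equation}\label{eq:value}
v(t,x)=\inf\bigg\{\int_t^T\big(\ell_0(\alpha(s))+F(y(s),\mu(s))\big)\dd s+g(\gamma(T),m(T))\;\Big|\;\gamma(t)=x\bigg\}.
\end{equation}
Since $\ell_0$ is convex and coercive, the infimum is attained. Let $\Gamma=C([0,T];\RR^d)$ and $e_t(\gamma)=\gamma(t)$.

\begin{problem}\label{pb}
Find $\xi\in\PP_1(\Gamma)$ with $e_0\sharp\xi=m_0$ such that, for $m(t)=e_t\sharp\xi$, $\xi$-almost every $\gamma$ is the state of an optimal trajectory for $v(0,\gamma(0))$.
\end{problem}

The solutions are called {\it equilibria}. Under~\ref{h1} and~\ref{h2}, system~\eqref{eq:dyn} is control-affine with a Lipschitz drift and a constant control matrix of full rank, and the costs satisfy the growth conditions of~\cite{GSZ}. Hence an equilibrium exists by~\cite[Theorem~2.1]{GSZ}. Our estimates apply to every equilibrium. The letters $C$ and $c$ denote positive constants which may depend on $K$, on the dynamics, and on the running cost. They do not depend on $T$ or $\xi$, and they depend on $g$ and $m_0$ only through $K$.

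Under~\ref{h3}, we add a constant to $V$ so that $W:=F(\cdot,\bar\mu)$ has minimum $0$. Then $W\ge c\operatorname{dist}(\cdot,Z)^2$, and~\eqref{eq:mono} gives, for every compactly supported $\nu\in\PP_1(\RR^r)$,
\begin{equation}\label{eq:M}
\|\nu-\bar\mu\|^2+\int W\dd\nu\le\int F(\cdot,\nu)\dd(\nu-\bar\mu).
\end{equation}
We fix $\varrho>0$ so that the {\it wells} $U_i=\overline B(z_i,\varrho)$ are disjoint and $\nabla^2W$ is positive definite on them. Let $\mathcal N=\{\nu\in\PP_1(\RR^r)\mid\|\nu-\bar\mu\|\le\eps_0\}$. We choose $\eps_0>0$ so small that, for $\nu\in\mathcal N$, we have $\nabla^2F(\cdot,\nu)\ge cI$ on $U_i$, and the minimizer $z_i(\nu)$ of $F(\cdot,\nu)$ over $U_i$ lies in $\overline B(z_i,\varrho/2)$. For $z\in U_i$ and $\nu,\nu'\in\mathcal N$, it follows that
\begin{equation}\label{eq:well}
c|z-z_i(\nu)|^2\le F(z,\nu)-F(z_i(\nu),\nu)\le C|z-z_i(\nu)|^2,\qquad|z_i(\nu)-z_i(\nu')|\le C\|\nu-\nu'\|.
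\end{equation}

A {\it static equilibrium} is a probability measure $\nu$ supported in the set of minimizers of $F(\cdot,\nu)$. Under~\ref{h1} and~\ref{h2} these minimizers stay in a fixed compact set, and a static equilibrium exists by Kakutani's theorem (see~\cite[Proposition~2.2]{BK}). By~\eqref{eq:mono}, it is unique if $\|\cdot\|$ is a norm. Atomic steady states are familiar for smooth interaction kernels (see~\cite{FR}), and here they are generic.

\begin{proposition}\label{prop:generic}
Assume~\ref{h1} and~\ref{h2}, and that $\|\cdot\|$ is a norm. Then the set of $\psi\in C_b^2$ such that~\ref{h3} holds for the potential $V+\psi$ is open and dense in $C_b^2$.
\end{proposition}

\begin{proof}
It suffices to argue near $\psi=0$. Let $\nu_0$ be the static equilibrium, and let $\nu$ be a probability measure with finite support, contained in that of $\nu_0$. Take $\chi\in C_b^2$ nonnegative, vanishing exactly at the atoms of $\nu$, with positive definite Hessian there. For $\psi=f(\cdot,\nu_0)-f(\cdot,\nu)+\eps\chi$ we have $F(\cdot,\nu)+\psi=F(\cdot,\nu_0)+\eps\chi$. Thus~\ref{h3} holds for $V+\psi$, with the measure $\nu$. Since $d_1(\nu,\nu_0)$ and $\eps>0$ can be arbitrarily small, density follows.

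Suppose now that $V$ satisfies~\ref{h3}, and let $\nu$ be the static equilibrium for $V+\psi$. By~\eqref{eq:M}, $\|\nu-\bar\mu\|^2\le2\|\psi\|_\infty$. If $\psi$ is small in $C_b^2$, so is $F(\cdot,\nu)+\psi-W$. The global minimizers of $F(\cdot,\nu)+\psi$ are then nondegenerate and close to $Z$, with at most one in each well. Hence $\|\sum_i\nu(U_i)\delta_{z_i}-\bar\mu\|$ is small, which forces $\nu(U_i)>0$ for every $i$. So~\ref{h3} holds for $V+\psi$.
\end{proof}

\begin{remark}\label{rem:doublewell}
Let $r=1$ and $V(z)=\zeta(z-c_1)^2(z-c_2)^2$, with $\zeta>0$ and $c_1\ne c_2$, and take the Gaussian coupling, as in~\cite[Section~5]{GSZ}. The static equilibrium is unique, hence symmetric. For small $\theta$, the function $F(\cdot,\bar\mu)-V$ is small in $C_b^2$, and therefore~\ref{h3} holds with $N=2$.
\end{remark}

\section{The trajectory of a typical player}\label{sec:player}

In this section and the next, \ref{h1}--\ref{h3} are in force and $\xi$ is an equilibrium, with associated $m$, $\mu$, and $v$. The dynamic programming principle states that, for every trajectory and $s\le t$,
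\begin{equation}\label{eq:dpp}
v(s,\gamma(s))-v(t,\gamma(t))\le\int_s^t\big(\ell_0(\alpha)+F(y,\mu)\big),
\end{equation}
with equality along optimal trajectories. For a set of times $J$ and $z\in\RR^r$, define
$$
E_J(y,z)=\int_J\big(|\alpha|^p+|y-z|^2\big)\dd t.
$$
Fix a smooth function from $[0,1]$ to $[0,1]$ which equals $0$ near one endpoint and $1$ near the other. A {\it cut-off of $y$ towards $z$} on an interval $J$ is a trajectory $z+\chi(y-z)$, where $\chi$ is this function composed with an affine bijection from $J$ to $[0,1]$.

\begin{lemma}\label{lem:interp}
Let $J$ be an interval of length $h\in\,]0,1]$, and set $E=E_J(y,z)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $h\ge1/2$, then $\sup_J|\gamma-\hat z|+\|\dot y\|_{L^p(J)}\le C(E^{1/p}+E^{1/2})$.
\item If $\tilde y$ is a cut-off of $y$ towards $z$ on $J$, then $E_J(\tilde y,z)\le C\big(1+h^{-p(n+1)}E^{p/2-1}\big)E$.
\end{enumerate}
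\end{lemma}

\begin{proof}
Set $w=y-z$. Rescaling Ehrling's inequality on $[0,1]$, we obtain, for every $\eps>0$,
$$
\sum_{j<n}h^{j-n}\|w^{(j)}\|_{L^p(J)}\le\eps\|w^{(n)}\|_{L^p(J)}+C_\eps h^{-n+\frac1p-\frac12}\|w\|_{L^2(J)}.
$$
By~\ref{h1}(ii), $|w^{(n)}-\alpha|\le K\sum_{1\le j<n}|w^{(j)}|$. Since $h\le1$, taking $\eps$ small yields
$$
\sum_{j\le n}h^{j-n}\|w^{(j)}\|_{L^p(J)}\le C\big(\|\alpha\|_{L^p(J)}+h^{-n-1}\|w\|_{L^2(J)}\big).
$$
Assertion (i) follows from the Sobolev embedding. By the Leibniz rule and~\ref{h1}(ii), the $L^p$ norm of the control of $\tilde y$ is at most $C$ times the left-hand side. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:apriori}
For every $R>0$ there is $C_R>0$ with the following property. If $t\le T-1$ and $|x|\le R$, every optimal trajectory for $v(t,x)$ satisfies $|\gamma|\le C_R$ on $[t,T]$, and $\int_J|\alpha|^p\le C_R$ on intervals of length at most $1$. Moreover, $v(t,\cdot)$ is $C_R$-Lipschitz on $\overline B(0,R)$.
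\end{lemma}

\begin{proof}
Divide $[t,T]$ into intervals $J_j$ with lengths in $[1/2,1]$, and set
$$c_j=\int_{J_j}\big(\ell_0(\alpha)+F(y,\mu)-F(0,\mu)\big).$$
We have $E_{J_j}(y,0)\le C(1+\max\{c_j,0\})$. By Lemma~\ref{lem:interp}(i), the first assertion follows from an upper bound on the $c_j$.

Let $[s,s']$ be a maximal union of consecutive intervals with $c_j>0$. Then $|\gamma(s)|\le C_R$, and $|\gamma(s')|\le C$ unless $s'=T$. We construct a competitor on $[s,s']$. It goes from $\gamma(s)$ to $\hat0$ in time $1/4$ along a Hermite interpolation polynomial, and stays there. If $s'<T$, it goes to $\gamma(s')$ in the same way during $[s'-1/4,s']$. By optimality and the bounds on $g$, the sum of the $c_j$ over $[s,s']$ is at most $C_R$. As they are positive, each is at most $C_R$.

Given $|x'|\le R$, add to $y$ on $[t,t+1]$ the Hermite polynomial with state $x'-x$ at time $t$ and state $0$ at time $t+1$. The state and the control change by at most $C|x-x'|$ uniformly. Convexity and the growth condition give $|\ell_0(a)-\ell_0(a')|\le C(|a|+|a'|)^{p-1}|a-a'|$. Hence $v(t,x')\le v(t,x)+C_R|x-x'|$.
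\end{proof}

From now on, a {\it player} is an optimal trajectory for $v(0,x)$ with $|x|\le K$. A player is a {\it resident} on an interval $J$ if $y(J)\subset U_i$ for some $i$, and a {\it traveller} on $J$ otherwise. Its {\it action} on $J$ is
$$
\A_J=\int_J\big(\ell_0(\alpha)+W(y)\big)\dd t.
$$

\begin{lemma}\label{lem:action}
There are constants $a_0,A_0>0$ such that, for every player and every interval $J\subset[0,T]$ of length $|J|\ge1$:
\begin{enumerate}[label={\rm(\roman*)}]
\item If the player is a traveller on $J$, then $\A_J\ge a_0$.
\item If $|J|=1$, then $\min_i\sup_J|\gamma-\hat z_i|\le C\A_J^{1/p}$.
\item If $\int_J\|F(\cdot,\mu(t))-W\|_\infty\dd t\le1$, then $\A_J\le A_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The previous lemmas give $|y(t)-y(s)|\le C|t-s|^{1/2}$ for $|t-s|\le1$. A traveller is at distance more than $\varrho$ from $Z$ at some time. It therefore stays at distance at least $\varrho/2$ from $Z$ on a subinterval of $J$ of length $c$.

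(ii): For a resident in $U_i$ we have $E_J(y,z_i)\le C\A_J\le C$, and Lemma~\ref{lem:interp}(i) applies. For a traveller, use (i) and the bound on $\gamma$.

(iii): Compare with the trajectory which has the same states at the endpoints of $J$, rests at $z_1$ except during the first and last half units of time, and is a Hermite polynomial on these two intervals.
\end{proof}

For $\nu\in\mathcal N$, we measure the distance between the flow $\mu$ and $\nu$ by means of
$$
H_J(\nu)=\int_J\|\mu(t)-\nu\|^2\dd t,\qquad\varphi_\nu(t,\cdot)=f(\cdot,\mu(t))-f(\cdot,\nu).
$$
If $z=z_i(\nu)$ and a trajectory stays in $U_i$ on $J$, then~\eqref{eq:flip} and~\eqref{eq:well} give
\begin{equation}\label{eq:costbound}
\int_J\big|\ell_0(\alpha)+F(y,\mu)-F(z,\mu)\big|\le C\big(E_J(y,z)+H_J(\nu)\big).
\end{equation}
We set $\beta=(p-2)/(2p(n+1))$. The positivity of $\beta$ is the essential use of the assumption $p>2$.

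\begin{lemma}\label{lem:cut}
There is a constant $\kappa\in\,]0,1[$ with the following property. Let $\nu\in\mathcal N$, let a player reside in $U_i$ on $J=[s,t]$, and write $z=z_i(\nu)$, $E_J=E_J(y,z)$, and $H_J=H_J(\nu)$. Let $h>0$ satisfy $\min\{1,E_J^\beta\}\le h\le1$ and $2h\le t-s$, and set $J'=[s+h,t-h]$. Then
\begin{gather}
cE_{J'}+\int_{J'}\big(\varphi_\nu(\cdot,y)-\varphi_\nu(\cdot,z)\big)\le C\big(E_{J\setminus J'}+H_{J\setminus J'}\big),\label{eq:cut1}\\
E_{J'}\le\kappa E_J+CH_J.\label{eq:cut2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tilde y$ equal $y$ outside $J$, equal $z$ on $J'$, and be a cut-off on the two remaining intervals. It stays in $U_i$ on $J$. On each of these two intervals, the factor $h^{-p(n+1)}E^{p/2-1}$ of Lemma~\ref{lem:interp}(ii) is bounded. Indeed, this follows from Lemma~\ref{lem:apriori} if $h=1$, and from $h\ge E_J^\beta$ otherwise. The optimality of $y$ and~\eqref{eq:costbound}, applied to $y$ and $\tilde y$ on $J\setminus J'$, now give
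$$
\int_{J'}\big(\ell_0(\alpha)+F(y,\mu)-F(z,\mu)\big)\le C\big(E_{J\setminus J'}+H_{J\setminus J'}\big).
$$
Together with~\eqref{eq:well}, this is~\eqref{eq:cut1}. Since $|\varphi_\nu(\cdot,y)-\varphi_\nu(\cdot,z)|\le K\|\mu-\nu\||y-z|$, Young's inequality yields $E_{J'}\le C(E_J-E_{J'})+CH_J$, and~\eqref{eq:cut2} follows.
\end{proof}

The next estimate contains no term coming from the endpoints of the interval. A resident forgets its earlier and later states after a fixed time.

\begin{proposition}\label{prop:resident}
There is a constant $\Lambda\ge1$ such that, if $t-s\ge1$ and a player resides in $U_i$ on $[s-\Lambda,t+\Lambda]\subset[0,T]$, then
$$
E_{[s,t]}(y,z_i(\nu))\le CH_{[s-\Lambda,t+\Lambda]}(\nu)\quad\text{for all }\nu\in\mathcal N.
$$
\end{proposition}

\begin{proof}
By a covering argument, we may suppose that $t-s=1$. Let $J_0=[s-\Lambda,t+\Lambda]$. Lemma~\ref{lem:apriori} gives $E_{J_0}\le C_0\Lambda$, with $C_0$ independent of $\Lambda$. Fix $\vartheta\in\,]\kappa,1[$, and set
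\begin{equation}\label{eq:steps}
S_k=C_0\Lambda\vartheta^k,\qquad h_k=\min\{1,S_k^\beta\},\qquad\text{so that}\quad\sum_{k\ge0}h_k\le C(1+\log\Lambda).
\end{equation}
Choose $\Lambda$ so large that this sum is at most $\Lambda$. Let $J_{k+1}$ be obtained by removing a length $h_k$ from both ends of $J_k$. Every $J_k$ contains $[s,t]$.

By~\eqref{eq:cut2}, the bound $E_{J_k}\le S_k$ implies $E_{J_{k+1}}\le S_{k+1}$ as long as $CH_{J_0}\le(\vartheta-\kappa)S_k$. If this condition first fails at the index $k$, then $E_{[s,t]}\le S_k\le CH_{J_0}/(\vartheta-\kappa)$. If it never fails, then $E_{[s,t]}=0$.
\end{proof}

\section{The condensation of the population}\label{sec:population}

We write $\EE$ for the integral with respect to $\xi$, and we set $\lr t=\min\{t,T-t\}$ and $\bar m=\sum_i\bar w_i\delta_{\hat z_i}$. The horizon $T$ is always taken larger than a suitable constant. We begin with a version of the Lasry--Lions energy estimate (compare~\cite[Lemma~3.3]{C13}). Define
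$$
\R(t)=\EE\big[\ell_0(\alpha(t))+W(y(t))\big]+\|\mu(t)-\bar\mu\|^2,\qquad\Psi(t)=\int v(t,\cdot)\dd(m(t)-\bar m).
$$

\begin{lemma}\label{lem:coarse}
The following estimates hold:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\int_s^t\R\le\Psi(s)-\Psi(t)$ for $0\le s\le t\le T$.
\item $\sup_{t\in J}d_1(m(t),\bar m)\le C(\int_J\R)^{1/p}$ for every interval $J\subset[0,T]$ of length $1$.
\item $\int_\tau^{T-\tau}\R\le C\tau^{-1/p}$ for $2\le\tau\le T/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Integrate the equality in~\eqref{eq:dpp} with respect to $\xi$. Subtract the inequalities~\eqref{eq:dpp} for the constant trajectories $z_i$, with weights $\bar w_i$, and apply~\eqref{eq:M}.

(ii): Lemma~\ref{lem:action}(ii) and Jensen's inequality provide weights $w_i$ such that
$$d_1\Big(m(t),\sum_iw_i\delta_{\hat z_i}\Big)\le C\Big(\int_J\R\Big)^{1/p}\quad\text{for all }t\in J.$$
At some $t\in J$ we have $\|\mu(t)-\bar\mu\|^2\le\int_J\R\le C$. Hence $\|\sum_iw_i\delta_{z_i}-\bar\mu\|\le C(\int_J\R)^{1/p}$. By the last condition in~\ref{h3}, the same bound holds for $\sum_i|w_i-\bar w_i|$.

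(iii): By Lemma~\ref{lem:apriori}, $|\Psi(t)|\le Cd_1(m(t),\bar m)\le C$ for $t\le T-1$, so $\int_0^{T-1}\R\le C$. Each of $[0,\tau]$ and $[T-\tau,T-1]$ thus contains a unit interval on which the integral of $\R$ is at most $C/\tau$. Apply (i) with $s$ and $t$ in these intervals, and use (ii).
\end{proof}

We show next that the population stops as soon as nobody changes well.

\begin{proposition}\label{prop:freeze}
There are constants $\Lambda',\tau_1\ge1$ with the following property. Suppose that almost every player is a resident on $[t-\Lambda',t+\Lambda']\subset[\tau_1,T-\tau_1]$. Then almost every player satisfies $y\equiv z_i(\mu(t))$ on $[t-1,t+1]$, where $U_i$ is its well.
\end{proposition}

\begin{proof}
Let $w_i=\mu(t)(U_i)$. By Lemma~\ref{lem:coarse}, $|w-\bar w|$ is as small as we wish if $\tau_1$ is large. We first construct a measure
\begin{equation}\label{eq:crystal}
\nu=\sum_iw_i\delta_{\zeta_i}\in\mathcal N\quad\text{with}\quad\zeta_i=z_i(\nu)\quad\text{for all }i.
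\end{equation}
Let $\varrho'=\min\{\varrho,\eps_0/(2K)\}$. For $\zeta\in\prod_i\overline B(z_i,\varrho')$, the measure $\nu_\zeta=\sum_iw_i\delta_{\zeta_i}$ belongs to $\mathcal N$. The map which sends $\zeta$ to the minimizers of $F(\cdot,\nu_\zeta)$ over these balls is continuous, so it has a fixed point by Brouwer's theorem. For this point and $\nu=\nu_\zeta$, inequality~\eqref{eq:M} gives
$$
c\sum_iw_i|\zeta_i-z_i|^2\le\int F(\cdot,\nu)\dd(\nu-\bar\mu)\le\sum_i(w_i-\bar w_i)F(\zeta_i,\nu)\le C|w-\bar w|.
$$
For large $\tau_1$, each $\zeta_i$ is therefore interior to its ball, and~\eqref{eq:crystal} follows from the convexity of $F(\cdot,\nu)$ on $U_i$.

For a resident in $U_i$ and an interval $J\subset J_0:=[t-\Lambda',t+\Lambda']$, write $E_J=E_J(y,\zeta_i)$. Given $\lambda>0$, set
$$
Y_J=\EE E_J+H_J(\nu),\qquad\mathcal S_J=\operatorname*{ess\,sup}_\xi E_J+\lambda Y_J.
$$
If $\min\{1,\mathcal S_J^\beta\}\le h\le1$ and $0<2h\le|J|$, Lemma~\ref{lem:cut} applies to almost every player with the same $J'$. The point $\zeta_i$ attached to a player has law $\nu$. By~\eqref{eq:mono}, the expectation of the integral in~\eqref{eq:cut1} is thus at least $H_{J'}(\nu)$. We obtain $Y_{J'}\le C(Y_J-Y_{J'})$, that is, $Y_{J'}\le\kappa'Y_J$ for a constant $\kappa'\in[\kappa,1[$. Together with~\eqref{eq:cut2}, this gives
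$$
\mathcal S_{J'}\le\vartheta\,\mathcal S_J,\qquad\vartheta=\kappa'+C/\lambda.
$$
Fix $\lambda$ so that $\vartheta<1$. We have $\mathcal S_{J_0}\le C_0\Lambda'$, with $C_0$ independent of $\Lambda'$. Iterate with the steps~\eqref{eq:steps}, where $\Lambda'$ replaces $\Lambda$ and is so large that $\sum_kh_k\le\Lambda'-1$. The result is $\mathcal S_{[t-1,t+1]}=0$. Hence almost every player rests at its point $\zeta_i$ on $[t-1,t+1]$, and $\mu(t)=\nu$.
\end{proof}

It remains to control the travellers. Let $\eta\in\,]0,\min\{1,a_0/10\}]$, and let $M\ge(2\Lambda+4)(A_0/a_0+1)$ be an integer. Both will be fixed in Lemma~\ref{lem:travel}. There is $\tau_0\ge2$, depending on $M$ and $\eta$, such that, with $I=[\tau_0,T-\tau_0]$,
\begin{gather}
\mu(t)\in\mathcal N\quad\text{and}\quad5M\|F(\cdot,\mu(t))-W\|_\infty\le\eta\quad\text{for all }t\in I,\label{eq:small}\\
\text{for each $i$, some player satisfies}\quad\A_I\le\eta\quad\text{and}\quad\sup_I|\gamma-\hat z_i|\le\eta.\label{eq:reference}
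\end{gather}
Indeed, \eqref{eq:small} follows from Lemma~\ref{lem:coarse}, which also shows that $\EE\A_I$ is small. By Markov's inequality and Lemma~\ref{lem:action}, all players outside a set of small measure satisfy the two bounds in~\eqref{eq:reference} for some index. Every index occurs, because $m(T/2)$ is close to $\bar m$ and $\bar w_i>0$.

Consider the windows $Q_k=[kM,(k+1)M]$ and $Q_k^*=\bigcup_{|j-k|\le2}Q_j$. We call $k$ {\it admissible} if $[(k-2)M,(k+3)M+1]\subset I$. In that case $\A_{Q_k^*}\le A_0$ for every player, by~\eqref{eq:small} and Lemma~\ref{lem:action}(iii). Let $q_k$ be the $\xi$-measure of the set of travellers on $Q_k$, and set
$$
u_k=\Big(\int_{Q_k}\int_0^1\|\mu(t+h)-\mu(t)\|^2\dd h\dd t\Big)^{1/2},\qquad u_k^*=\Big(\sum_{|j-k|\le2}u_j^2\Big)^{1/2},\qquad q_k^*=\sum_{|j-k|\le2}q_j.
$$
The travellers on $Q_k^*$ have measure at most $q_k^*$.

Let $k$ be admissible, and cut $Q_k^*$ into intervals of length $1/2$. Join two times through one point of each intermediate interval, use the triangle inequality, and average over these points. This gives $\iint_{Q_k^*\times Q_k^*}\|\mu(t)-\mu(s)\|^2\dd s\dd t\le C_M(u_k^*)^2$, where $C_M$ may depend on $M$. Hence there is $t_k\in Q_k^*$ such that $\nu_k:=\mu(t_k)$ satisfies
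\begin{equation}\label{eq:poincare}
H_{Q_k^*}(\nu_k)\le C_M(u_k^*)^2.
\end{equation}
By Proposition~\ref{prop:resident}, every player who resides in $U_i$ on $Q_k^*$ satisfies
\begin{equation}\label{eq:res}
E_{Q_{k-1}\cup Q_k\cup Q_{k+1}}(y,z_i(\nu_k))\le C_M(u_k^*)^2.
\end{equation}

Journeys in opposite directions could a priori cancel out and leave $\mu$ unchanged. The next lemma excludes this, using that the value function decreases along every journey.

\begin{lemma}\label{lem:travel}
The constants $M$ and $\eta$ can be chosen so that $q_k\le C_Mu_k^*+\frac1{10}q_k^*$ for all admissible $k$.
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $M$ or $\eta$. By Lemma~\ref{lem:apriori} and~\ref{h3}, the functional $\nu\mapsto\int v(t_k,\hat z)\dd\nu(z)$ is bounded by $C\|\nu\|$ on the elements of $\mathcal M$ supported in $Z$. The Hahn--Banach theorem extends it to a functional $\mathcal L$ on $\mathcal M$ with the same bound. The function
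$$\phi(z)=v(t_k,\hat z_1)+\mathcal L(\delta_z-\delta_{z_1})$$
is $C$-Lipschitz, and $\phi(z_i)=v(t_k,\hat z_i)$ for all $i$. Moreover,
\begin{equation}\label{eq:phi}
\Big|\int\phi\dd(\nu-\nu')\Big|\le C\|\nu-\nu'\|\quad\text{for all }\nu,\nu'\in\PP_1(\RR^r).
\end{equation}
This is clear for finitely supported measures, and it extends to the others by $d_1$-continuity.

Apply the equality in~\eqref{eq:dpp} to the players in~\eqref{eq:reference}. With~\eqref{eq:small}, it gives $|v(t,\hat z_i)-v(t_k,\hat z_i)|\le C\eta$ on $Q_k^*$. Consequently, for every player,
\begin{equation}\label{eq:vphi}
|v(t,\gamma(t))-\phi(y(t))|\le C\eta+C\min_i|\gamma(t)-\hat z_i|\quad\text{for all }t\in Q_k^*.
\end{equation}
By Lemma~\ref{lem:action}(ii) and H\"older's inequality, the averages of the last term over $Q_{k-1}$ and $Q_{k+1}$ are at most $C(A_0/M)^{1/p}$. Define
$$
\mathcal D=\frac1M\int_{Q_{k-1}}\big(\phi(y(t))-\phi(y(t+2M))\big)\dd t.
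$$
For $t\in Q_{k-1}$, the interval $[t,t+2M]$ contains $Q_k$. The equality in~\eqref{eq:dpp}, together with~\eqref{eq:small} and~\eqref{eq:vphi}, yields
$$
\mathcal D\ge\A_{Q_k}-C\eta-C(A_0/M)^{1/p}\ge\A_{Q_k}-\frac{a_0}{10},
$$
once $M$ is fixed large and $\eta$ small. We use this bound for the travellers on $Q_k^*$. For the residents on $Q_k^*$, estimate~\eqref{eq:res} gives $|\mathcal D|\le C_Mu_k^*$. By Lemma~\ref{lem:action}(i), we conclude that
$$\EE\mathcal D\ge a_0q_k-\frac{a_0}{10}q_k^*-C_Mu_k^*.$$
On the other hand, $\EE\mathcal D\le C_Mu_k^*$ by~\eqref{eq:phi} and~\eqref{eq:poincare}.
\end{proof}

The constants $M$, $\eta$, and $\tau_0$ are now fixed, and $C$ may depend on them. Let $k$ be admissible. The window $Q_k$ contains more than $A_0/a_0$ non-overlapping intervals of length $2\Lambda+4$. By Lemma~\ref{lem:action}, {\it every} player resides in some well $U_i$ on one of them, say $[s-\Lambda-2,s+\Lambda+2]$. We call $(s,i)$ a {\it pause} of the player in $Q_k$. Proposition~\ref{prop:resident} and~\eqref{eq:poincare} give
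\begin{equation}\label{eq:pause}
E_{[s-2,s+2]}(y,z_i(\nu_k))\le C(u_k^*)^2.
\end{equation}
Let $k<k'$ be admissible, let $(s,i)$ and $(s',j)$ be pauses of a player in $Q_k$ and $Q_{k'}$, and set $z=z_i(\nu_k)$ and $z'=z_j(\nu_{k'})$. Define a trajectory $\check y$ on $\RR$ by
$$
\check y=z\ \text{ on }]-\infty,s+1],\qquad\check y=y\ \text{ on }[s+2,s'-2],\qquad\check y=z'\ \text{ on }[s'-1,\infty[,
$$
with cut-offs of $y$ towards $z$ and $z'$ on the two remaining intervals.

\begin{lemma}\label{lem:shift}
With this notation, for every $h\in[-1,1]$,
$$
\int_s^{s'}\big(F(\check y(t+h),\mu(t))-F(\check y(t),\mu(t))\big)\dd t\ge-C\big((u_k^*)^2+(u_{k'}^*)^2\big).
$$
\end{lemma}

\begin{proof}
Let $y^h$ equal $y$ outside $[s-2,s'+2]$, equal $\check y(\cdot+h)$ on $[s-1,s'+1]$, and be a cut-off of $y$ towards $z$ and $z'$ on the two remaining intervals. The trajectory $y^0$ differs from $y$ only on $[s-2,s+2]\cup[s'-2,s'+2]$. By~\eqref{eq:costbound}, \eqref{eq:poincare}, \eqref{eq:pause}, and Lemma~\ref{lem:interp}(ii), its cost exceeds that of $y$ by at most $C((u_k^*)^2+(u_{k'}^*)^2)$.

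The dynamics is autonomous and resting requires no control, so the control cost of $y^h$ does not depend on $h$. The integral in the statement is therefore the cost of $y^h$ minus that of $y^0$. The optimality of $y$ concludes the proof.
\end{proof}

\begin{proposition}\label{prop:decay}
There is a constant $\omega>0$ such that $(u_k^*)^{2/p}+q_k^*\le Ce^{-\omega\lr{kM}}$ for all admissible $k$.
\end{proposition}

\begin{proof}
Set $X_l=u_l^2+q_l^2$ and $X_k^*=\sum_{|l-k|\le2}X_l$. Let $k$ and $k'\ge k+5$ be admissible. For $h\in\,]0,1]$, write $G_{t,h}=f(\cdot,\mu(t+h))-f(\cdot,\mu(t))$. Add the inequalities of Lemma~\ref{lem:shift} for $h$ and $-h$, after replacing $t$ by $t+h$ in the second. Since $\check y(t+h)=\check y(t)$ outside $[s,s'-1]$, we obtain
$$
\int_s^{s'-1}\big(G_{t,h}(\check y(t+h))-G_{t,h}(\check y(t))\big)\dd t\le C\big((u_k^*)^2+(u_{k'}^*)^2\big).
$$
We integrate this over $h\in\,]0,1]$. For $t\in[(k+1)M,k'M]$, the trajectories $\check y$ and $y$ agree at $t$ and at $t+h$. By~\eqref{eq:flip} and the Cauchy--Schwarz inequality, the contribution of $t\in[s,(k+1)M]$ is at most
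$$
Cu_k\Big(\int_s^{(k+1)M+1}|y-z|^2\dd t\Big)^{1/2}\le Cu_k\big(u_k^*+\mathbf 1_k\big)
$$
in absolute value. Here $\mathbf 1_k$ is the indicator function of the travellers on $Q_k^*$, and we used~\eqref{eq:res}. The interval $[k'M,s'-1]$ is treated in the same way. Thus every player satisfies
$$
\int_0^1\int_{(k+1)M}^{k'M}\big(G_{t,h}(y(t+h))-G_{t,h}(y(t))\big)\dd t\dd h\le Cu_k^*(u_k^*+\mathbf 1_k)+Cu_{k'}^*(u_{k'}^*+\mathbf 1_{k'}).
$$
The pauses no longer appear in this inequality. Taking expectations and using~\eqref{eq:mono}, we find
$$
\sum_{k<l<k'}u_l^2\le C(X_k^*+X_{k'}^*).
$$

Lemma~\ref{lem:travel} gives $q_l^2\le C(u_l^*)^2+\frac1{10}\sum_{|l'-l|\le2}q_{l'}^2$, and hence
$$
\sum_{k<l<k'}q_l^2\le C\sum_{l=k-1}^{k'+1}u_l^2+\frac12\sum_{l=k-1}^{k'+1}q_l^2.
$$
Set $\Sigma(k,k')=\sum_{l=k-2}^{k'+2}X_l$. The last two displays imply
$$
\Sigma(k,k')\le C(X_k^*+X_{k'}^*)=C\big(\Sigma(k,k')-\Sigma(k+5,k'-5)\big).
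$$
Since the $X_l$ are bounded, $\Sigma(k,k')\le C$. Moreover, $\Sigma(k+5,k'-5)\le(1-1/C)\Sigma(k,k')$. Iterating from the smallest and largest admissible indices, we get $X_k^*\le Ce^{-c\lr{kM}}$, which proves the result.
\end{proof}

We can now identify the turnpike. Let $\iota(\gamma)$ be the smallest index $i$ which minimizes $|y(T/2)-z_i|$, and define
\begin{equation}\label{eq:defT}
z_i^T=z_i(\mu(T/2)),\qquad w_i^T=\xi(\{\iota=i\}),\qquad\mu^T=\sum_iw_i^T\delta_{z_i^T},\qquad D_i=F(z_i^T,\mu^T).
\end{equation}
We call $D_i$ the {\it depth} of the $i$-th well.

\begin{theorem}\label{th:turnpike}
Assume~\ref{h1}--\ref{h3}. There are constants $C,\omega,T_0>0$, depending on $g$ and $m_0$ only through $K$, such that for $T\ge T_0$ every solution $\xi$ to Problem~\ref{pb} satisfies
\begin{gather}
\int_\Gamma\sup_{t\in[\tau,T-\tau]}\big|\gamma(t)-\hat z^T_{\iota(\gamma)}\big|\dd\xi(\gamma)\le Ce^{-\omega\tau}\quad\text{for all }\tau\in[0,T/2],\label{eq:turnpike}\\
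\Delta_T:=\sum_{i=1}^N\big(|z_i^T-z_i|+|w_i^T-\bar w_i|\big)\le\frac CT.\label{eq:offset}
\end{gather}
\end{theorem}

\begin{proof}
Let $k$ be admissible. By~\eqref{eq:res} and Lemma~\ref{lem:interp}(i), a player who resides in $U_i$ on $Q_k^*$ satisfies
\begin{equation}\label{eq:supres}
\sup_{Q_k}|\gamma-\hat z_i(\nu_k)|\le C(u_k^*)^{2/p}.
\end{equation}
Proposition~\ref{prop:decay} then gives $\EE\operatorname{diam}\gamma(Q_k)\le Ce^{-\omega\lr{kM}}$. By summation,
$$\EE\operatorname{diam}\gamma([\tau,T-\tau])\le Ce^{-\omega\tau},$$
the case of bounded $\tau$ being trivial. In particular, if $T/2\in Q_k$, then $\|\nu_k-\mu(T/2)\|\le Ce^{-\omega T/2}$. Using~\eqref{eq:supres} for this $k$, together with~\eqref{eq:well}, we get $\EE|\gamma(T/2)-\hat z_\iota^T|\le Ce^{-\omega T/2}$. This proves~\eqref{eq:turnpike}.

It follows that $\|\mu(t)-\mu^T\|\le Ce^{-\omega\lr t}$ on $[0,T]$. Since $z_i^T$ minimizes $F(\cdot,\mu(T/2))$ over $U_i$,
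\begin{equation}\label{eq:depth}
F(z_i^T,\mu(t))\le D_i+Ce^{-\omega\lr t},\qquad\min_{U_i}F(\cdot,\mu(t))\ge D_i-Ce^{-\omega\lr t}.
\end{equation}
We claim that, for $\tau$ larger than a constant,
\begin{equation}\label{eq:drift}
\big|v(s,\hat z_i^T)-v(t,\hat z_i^T)-(t-s)D_i\big|\le Ce^{-\omega\tau}\quad\text{whenever }\tau\le s\le t\le T-\tau.
\end{equation}
The upper bound follows from~\eqref{eq:depth} and from~\eqref{eq:dpp} for the constant trajectory $z_i^T$. For the lower bound, note that $w_i^T\ge\bar w_i/2$ for large $T$, by Lemma~\ref{lem:coarse}. By~\eqref{eq:turnpike} and Markov's inequality, some player stays within $Ce^{-\omega\tau}$ of $\hat z_i^T$ on $[\tau,T-\tau]$, and hence in $U_i$. Apply the equality in~\eqref{eq:dpp} to this player, and use~\eqref{eq:depth} and Lemma~\ref{lem:apriori}.

Take $s=\tau$ and $t=T-\tau$ in~\eqref{eq:drift}, with $\tau$ fixed. The Lipschitz bound on $v$ gives $|D_i-D_j|\le C/T$ for all $i,j$. By~\ref{h3}, \eqref{eq:M}, and~\eqref{eq:depth} at $t=T/2$,
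$$
c\Delta_T^2\le\|\mu^T-\bar\mu\|^2+\int W\dd\mu^T\le\sum_i(w_i^T-\bar w_i)D_i+Ce^{-\omega T/2}\le\frac CT\Delta_T+Ce^{-\omega T/2}.
$$
This proves~\eqref{eq:offset}.
\end{proof}

Note that $|D_i|\le C\Delta_T\le C/T$. The last ingredient is a pair of necessary conditions for a journey to take place far from the endpoints of $[0,T]$.

\begin{lemma}\label{lem:late}
There is a constant $\tau_*\ge1$ with the following property for large $T$. Set
$$\Omega=\max_{i,j}\big|v(T-\tau_*,\hat z_i^T)-v(T-\tau_*,\hat z_j^T)\big|.$$
If $\lr{kM}\ge2\tau_*$ and some player is a traveller on $Q_k$, then there are $i\ne j$ such that
\begin{equation}\label{eq:late}
|D_i-D_j|\le Ce^{-\omega\lr{kM}}\qquad\text{and}\qquad\frac{a_0}2\le\Omega+(T-kM)|D_i-D_j|.
\end{equation}
\end{lemma}

\begin{proof}
We take $\tau_*\ge\tau_0+5M$, so that $k-1$ and $k+1$ are admissible. Set $\eps=e^{-\omega\lr{kM}}$. Let $(s,i)$ and $(s',j)$ be pauses of the traveller in $Q_{k-1}$ and $Q_{k+1}$, with associated $z$, $z'$, and $\check y$. By~\eqref{eq:well}, \eqref{eq:pause}, Proposition~\ref{prop:decay}, and Theorem~\ref{th:turnpike},
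$$
|z-z_i^T|+|z'-z_j^T|+|\gamma(s)-\hat z_i^T|+|\gamma(s')-\hat z_j^T|\le C\eps.
$$
Replacing $\mu(t)$ by $\mu^T$ changes the integral in Lemma~\ref{lem:shift} by at most $C\eps$. After this replacement, the integral equals $h(F(z',\mu^T)-F(z,\mu^T))$. Taking $h=\pm1$ gives the first inequality in~\eqref{eq:late}.

Since $[s,s']$ contains $Q_k$, Lemma~\ref{lem:action}(i), \eqref{eq:small}, and~\eqref{eq:drift} with $\tau=\tau_*$ give
\begin{align*}
a_0-\eta&\le v(s,\gamma(s))-v(s',\gamma(s'))\\
&\le v(T-\tau_*,\hat z_i^T)-v(T-\tau_*,\hat z_j^T)+(T-\tau_*-s')(D_i-D_j)+(s'-s)D_i+Ce^{-\omega\tau_*},
\end{align*}
with $C$ independent of $\tau_*$. For large $\tau_*$ and $T$, the last two terms add up to at most $a_0/4$. As $\eta\le a_0/10$, this excludes $i=j$ and proves the second inequality.
\end{proof}

We say that $\xi$ is {\it condensed} on an interval $J$ if $\xi$-almost every $\gamma$ satisfies $\gamma(t)=\hat z^T_{\iota(\gamma)}$ for all $t\in J$. In that case the controls vanish on $J$ and
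$$
m(t)=\sum_{i=1}^Nw_i^T\delta_{\hat z_i^T}\quad\text{for all }t\in J.
$$
A continuous function $g_0\colon\RR^d\times\PP_1(\RR^d)\to\RR$ is {\it compatible} if every $\hat z_i$ minimizes $g_0(\cdot,\bar m)$, and $\int(g_0(\cdot,m)-g_0(\cdot,m'))\dd(m-m')\ge0$ for all compactly supported $m,m'$. Examples are $g_0=0$ and, more generally, $g_0(x,m)=\lambda F(\pr(x),\pr\sharp m)$ with $\lambda\ge0$.

\begin{theorem}\label{th:main}
Assume~\ref{h1}--\ref{h3}. There are constants $C,T_0>0$, depending on $g$ and $m_0$ only through $K$, such that for $T\ge T_0$ every solution $\xi$ to Problem~\ref{pb} has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $C\le\tau\le T/2$ and $|D_i-D_j|\ge Ce^{-\omega\tau}$ for all $i\ne j$, then $\xi$ is condensed on $[\tau,T-\tau]$. In particular, if $N=1$, then $\xi$ is condensed on $[C,T-C]$.
\item For every compatible $g_0$ there are $\eta_0,T_1>0$, depending only on $g_0$, $K$, the dynamics, and the running cost, such that, if $\sup|g-g_0|\le\eta_0$ and $T\ge T_1$, then $\xi$ is condensed on $[C\log T,T-C]$.
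\end{enumerate}
\end{theorem}

\begin{proof}
Let $J$ be an interval which contains $T/2$ and whose $\Lambda'$-neighbourhood lies in $[\tau_1,T-\tau_1]$. Suppose that there are no travellers on the windows which meet this neighbourhood. By Proposition~\ref{prop:freeze}, almost every player is constant on $J$, with position $z_\iota(\mu(T/2))=z_\iota^T$. Thus $\xi$ is condensed on $J$, and it suffices to exclude travellers.

(i): For $J=[\tau,T-\tau]$, the windows in question satisfy $\lr{kM}\ge\tau-\Lambda'-M$. If the constant in the statement is large enough, the first inequality in~\eqref{eq:late} cannot hold for any $i\ne j$.

(ii): Since $g_0$ is compatible,
$$
\Psi(T)\ge\int g_0(\cdot,m(T))\dd(m(T)-\bar m)-2\eta_0\ge\int g_0(\cdot,\bar m)\dd(m(T)-\bar m)-2\eta_0\ge-2\eta_0.
$$
Theorem~\ref{th:turnpike} gives $\Psi(T/2)\le C/T$. By Lemma~\ref{lem:coarse}(i) and (ii),
$$
\sup_{t\in[T/2,T]}d_1(m(t),\bar m)\le C(\eta_0+1/T)^{1/p}.
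$$
The optimal trajectories for $v(T-\tau_*,\hat z_i^T)$ and the support of $m(T)$ lie in a fixed ball. The function $g_0$ is uniformly continuous on the states and measures carried by this ball. Since $\ell_0+W\ge0$, it follows that
$$v(T-\tau_*,\hat z_i^T)\ge\min g_0(\cdot,\bar m)-o(1)\quad\text{as }\eta_0+1/T\to0.$$
The constant trajectory $z_i^T$ and~\eqref{eq:offset} give $v(T-\tau_*,\hat z_i^T)\le\min g_0(\cdot,\bar m)+o(1)$. Both errors are uniform in $g$, $m_0$, and $\xi$. We can therefore choose $\eta_0$ and $T_1$ so that
\begin{equation}\label{eq:Omega}
\Omega\le a_0/4.
\end{equation}

Suppose that there is a traveller on $Q_k$, and that $t=kM$ satisfies $\lr t\ge2\tau_*$. By~\eqref{eq:late} and~\eqref{eq:Omega},
$$
e^{\omega\lr t}\le C(T-t).
$$
If $t\le T/2$, this gives $t\le C\log T$. If $t\ge T/2$, it gives $T-t\le C$. Enlarging $C$ and $T_1$ concludes the proof.
\end{proof}

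\begin{remark}\label{rem:p2}
The condition $p>2$ is necessary. Let $b=0$ and $\ell_0(a)=|a|^p/p$, with $1<p\le2$ and $p'=p/(p-1)$. Optimal trajectories solve the Euler--Lagrange system
$$
y^{(n)}=|P|^{p'-2}P,\qquad(-1)^nP^{(n)}=-\nabla F(y,\mu(t)),
$$
which is locally Lipschitz because $p'\ge2$. Suppose that two players have the same state at a time $t\in\,]0,T[$. Following the first until $t$ and the second afterwards is optimal. This trajectory agrees with the second on $[t,T]$, and hence everywhere. So the two players have the same initial state. By this classical argument, if $m_0$ has no atoms, neither has $m(t)$ for $t<T$.
\end{remark}

\begin{remark}
For fixed $T$, and under the conditions on the discretization parameters in~\cite[Theorem~4.2]{GSZ}, the marginals computed by the finite scheme of~\cite{GSZ} converge, along a subsequence, to those of an equilibrium. In the cases covered by Theorem~\ref{th:main}, the limit is a sum of $N$ Dirac masses during most of the game. The corresponding discrete densities therefore admit no mesh-independent bound in $L^q$ for any $q>1$.
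\end{remark}

\section{Examples}\label{sec:examples}

The first example concerns the uniqueness of equilibria. The second shows that the orders and the restriction on $g$ in Theorems~\ref{th:turnpike} and~\ref{th:main} cannot be avoided in general.

\subsection{Example 1}
Take any dynamics and running cost which satisfy~\ref{h1}--\ref{h3}, and the smooth monotone terminal cost
\begin{equation}\label{eq:gsplit}
g(x,m)=\lambda\int\exp\Big(-\frac{|\pr(x)-z|^2}{2\varsigma^2}\Big)\dd(\pr\sharp m)(z).
\end{equation}
Let $\eta_0\le1$ and $T_1\ge T_0$ be given by Theorem~\ref{th:main}(ii) for $g_0=0$. Since $0\le g\le\lambda$, that result applies for all $\lambda\le\eta_0$, with constants independent of $\varsigma$.

\begin{theorem}\label{th:nonunique}
Assume~\ref{h1}--\ref{h3}, with $g$ given by~\eqref{eq:gsplit} and $m_0$ without atoms. For every $\lambda\in\,]0,\eta_0]$ there is $\varsigma_0>0$ such that the following holds if $0<\varsigma\le\varsigma_0$ and $T\ge T_1$. Every equilibrium shares its time marginals with uncountably many other equilibria, and the associated problem~\eqref{eq:value} at $t=0$ has more than one solution for $m_0$-almost every $x$.
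\end{theorem}

\begin{proof}
Let $\xi_i$ be the equilibrium $\xi$ conditioned on $\{\iota=i\}$. Let $\xi_i^-$ and $\xi_i^+$ be its images under restriction to $[0,T/2]$ and $[T/2,T]$. The measure $\xi_i^-$ is not a Dirac mass, because $m_0$ has no atoms.

We claim that $\xi_i^+$ is not a Dirac mass either. Otherwise, almost all players with $\iota=i$ end at the same position $z^\circ$. Writing $G(z)=g(\hat z,m(T))$, we get $G(z^\circ)\ge\lambda w_i^T\ge\lambda\bar w_i/2$. Such a player can end at any $z\in\overline B(z^\circ,1)$ by adding a Hermite polynomial on $[T-1,T]$. As in Lemma~\ref{lem:apriori}, its running cost changes by at most $C|z-z^\circ|$. Hence $G(z^\circ)\le G(z)+C|z-z^\circ|$. Average this over $\overline B(z^\circ,\sqrt\varsigma)$, with $\varsigma\le1$. Since $\int G\dd z=\lambda(2\pi\varsigma^2)^{r/2}$, we obtain $\lambda\bar w_i/2\le C\sqrt\varsigma$, which is false for small $\varsigma$.

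Almost all paths under $\xi_i^-$ end at $\hat z_i^T$, and almost all paths under $\xi_i^+$ start there. By~\eqref{eq:dpp}, their concatenations are optimal. Thus $m_0$-almost every initial state has at least two optimal trajectories.

Finally, choose functions $\phi^\pm$ bounded by $1$, with zero mean under $\xi_1^\pm$ and not almost everywhere zero. The measures $(1+\eps\,\phi^-\otimes\phi^+)\,\xi_1^-\otimes\xi_1^+$, for $\eps\in[-1,1]$, are distinct couplings of $\xi_1^-$ and $\xi_1^+$. Replacing $\xi_1$ by the image of any of them under concatenation leaves all the time marginals unchanged, and so gives an equilibrium.
\end{proof}

By Remark~\ref{rem:doublewell}, this applies to the running cost~\eqref{eq:model} with small $\theta>0$, and to any absolutely continuous $m_0$ with compact support. In that game all costs are smooth, the control cost is strictly convex, and both couplings are strictly monotone. The hypothesis on optimal trajectories in the uniqueness part of~\cite[Theorem~2.1]{GSZ} therefore cannot be removed, even for such data.

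\subsection{Example 2}
Let $n=r=1$, $b=0$, and $\ell_0(a)=a^4/4$. Fix a smooth nondecreasing function $\Xi$ with $\Xi(z)=\pm1$ for $\pm z\ge1/2$, and set
$$
V(z)=\tfrac34(1-z^2)^2,\qquad a_*(z)=\sqrt{\max\{1-z^2,0\}},\qquad\Phi=\Xi+a_*\Xi',\qquad f(z,\mu)=\Phi(z)\int\Phi\dd\mu.
$$
Assumptions~\ref{h2} and~\ref{h3} hold with $\|\nu\|=|\int\Phi\dd\nu|$ and $\bar\mu=\frac12(\delta_{-1}+\delta_1)$.

Let $\Theta(t)=\cos t$ on $[-\pi,0]$, extended by $-1$ on the left and by $1$ on the right. Let $\xi^\circ$ be the law of the following random path. With probability $1/2$ it is the constant $-1$. Otherwise it is $\Theta(\cdot-s)$, where $s$ is exponentially distributed with mean $1$. Denote the marginals of $\xi^\circ$ by $\mu^\circ(t)$, take $m_0=\mu^\circ(0)$, and set $S(z)=\int_0^za_*^3$.

\begin{proposition}\label{prop:sharp}
For these data, the following hold:
\begin{enumerate}[label={\rm(\roman*)}]
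\item If $g=-S$, then $\xi^\circ$ is an equilibrium for every $T$. It is not condensed on any interval of positive length, and $d_1(\mu^\circ(t),\mu^\circ(t+1))\ge ce^{-t}$.
\item If $g=0$ and $T$ is large, an equilibrium can be condensed on $[\tau,T/2]$ only if $\tau\ge\frac12\log T-C$. Moreover, every equilibrium satisfies $\Delta_T\ge c/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $L(z,a)=\frac14a^4+V(z)-aS'(z)$. Since $V\ge\frac34a_*^4$,
\begin{equation}\label{eq:young}
L(z,a)\ge\tfrac14(a-a_*(z))^2\big((a+a_*(z))^2+2a_*(z)^2\big)\ge\tfrac12a_*(z)^2(a-a_*(z))^2.
\end{equation}
The paths charged by $\xi^\circ$ stay in $[-1,1]$ and solve $\dot y=a_*(y)$, so $L(y,\dot y)=0$ along them.

(i): We have
$$
X^\circ(t):=\int\Xi\dd\mu^\circ(t)=\frac12\int_t^\infty\big(\Xi(\Theta(t-s))-1\big)e^{-s}\dd s=-c_0e^{-t},\quad\text{with }c_0>0.
$$
Therefore $\int\Phi\dd\mu^\circ(t)=X^\circ(t)+\dot X^\circ(t)=0$, and $F(\cdot,\mu^\circ(t))=V$. With $g=-S$, the cost of a trajectory is $\int_0^TL(y,\dot y)\dd t-S(y(0))$. By~\eqref{eq:young}, $\xi^\circ$ is an equilibrium. The other two assertions follow from the formula for $X^\circ$.

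(ii): Let $\xi$ be an equilibrium, and set $\zeta(t)=\int\Phi\dd\mu(t)$. Integrate~\eqref{eq:dpp} on $[0,T/2]$ with respect to $\xi$, for which it is an equality, and with respect to $\xi^\circ$. Subtracting, and using Theorem~\ref{th:turnpike}, we obtain
$$
\int_0^{T/2}\big(\EE L(y,\dot y)+\zeta^2\big)\dd t\le\int\big(S+v(T/2,\cdot)\big)\dd\big(\mu^\circ(T/2)-\mu(T/2)\big)\le\frac CT.
$$
The function $X(t)=\int\Xi\dd\mu(t)$ satisfies $X(0)=-c_0$ and
$$
\dot X+X=\zeta+\EE\big[\Xi'(y)(\dot y-a_*(y))\big].
$$
Since $a_*^2\ge3/4$ on the support of $\Xi'$, inequality~\eqref{eq:young} shows that the right-hand side has norm at most $CT^{-1/2}$ in $L^2(0,T/2)$. Hence
$$
|X(t)+c_0e^{-t}|\le CT^{-1/2}\quad\text{for all }t\in[0,T/2].
$$
If $\xi$ is condensed on $[\tau,T/2]$, then $|X(\tau)|\le C/T$ by~\eqref{eq:offset}. Thus $e^{-\tau}\le CT^{-1/2}$, as claimed.

Finally, \eqref{eq:Omega} holds because $g=0$. If $T|D_1-D_2|<a_0/4$, Lemma~\ref{lem:late} excludes all travellers on windows with $\lr{kM}\ge2\tau_*$. Then $\xi$ is condensed on $[C,T-C]$, which contradicts the first assertion for large $T$. Therefore $a_0/(4T)\le|D_1-D_2|\le C\Delta_T$.
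\end{proof}

\end{document}
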